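# Optimal Online Log-Determinant Maximization via Determinantal Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In online submodular maximization with replacement, an algorithm holds at most $k$ elements of a stream and can never take back an element it has discarded. A central application is the log-determinant objective $f(S)=\ln\det(I+M_S)$, used for kernel prototype selection and video summarization. The best published competitive ratio for it is the general one, $0.3178$. We show that for this objective the optimal ratio tends to $1$ as the information per selected element, $L=\mathrm{OPT}/k$, grows, and we determine the rate. Our deterministic algorithm ONLINECREDIT stores $O(k)$ elements, runs in polynomial time and has ratio $1-O(1/\sqrt L)$, uniformly in $k$, the kernel and the stream. No deterministic algorithm has a better rate. Our randomized algorithm ONLINERESERVOIR has expected value at least $\mathrm{OPT}-k(1+\ln(1+L))$. This is optimal, including the additive constant $1$, even against streaming algorithms that cache polynomially many candidates.

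## 1 Introduction

Many selection tasks in machine learning maximize a set function with diminishing returns. A function $f:2^V\to\mathbb R_+$ is *submodular* if $f(A+v)-f(A)\ge f(B+v)-f(B)$ whenever $A\subseteq B$ and $v\notin B$, and *monotone* if these differences are non-negative. In the online problem with replacement, the elements $v_1,\dots,v_n$ arrive in an arbitrary order, and the algorithm maintains sets $S_t\subseteq S_{t-1}+v_t$ with $|S_t|\le k$. A learner that keeps $k$ kernel prototypes from an unbounded sequence of observations is in this situation [Schlegel *et al.*, 2017]. Its objective is

$$f(S)=\ln\det(I+M_S),$$

where $M_S$ is the positive semidefinite kernel matrix of $S$, with any scale parameter absorbed into $M$.

The ONLINEADAPTIVE algorithm of Yang and Zheng [2024] uses $O(k)$ memory, and its competitive ratio approaches $0.3178$ for large $k$, matching [Chan *et al.*, 2018]. Four of the five datasets on which it is evaluated have a log-determinant objective, but its analysis uses only monotonicity and submodularity. No such analysis can take a deterministic algorithm beyond $1/2$ [Buchbinder *et al.*, 2015]. This leaves open how much must really be lost when kernel prototypes are chosen online.

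**Our contributions.** Let $\mathrm{OPT}$ be the best value of $k$ revealed elements, and let $L=\mathrm{OPT}/k$. We show that the fraction that must be lost vanishes as $L$ grows, and we find the optimal loss $\mathrm{OPT}-f(S)$ with and without randomization.

| | Achievable loss | Unavoidable loss | Optimal ratio as $L\to\infty$ |
|---|---|---|---|
| Deterministic | $O(k\sqrt L)$ (Theorem 1) | $\Omega(k\sqrt L)$ (Theorem 3) | $1-\Theta(1/\sqrt L)$ |
| Randomized | $k(1+\ln(1+L))$ (Theorem 2) | $k(1+\ln L-o(1))$ (Theorem 4) | $1-\frac{1+\ln L+o(1)}{L}$ |

The algorithms do not know $L$, and their guarantees hold for every $k$, every kernel and every timestamp. The lower bounds hold when $k$ is large in terms of $L$, and allow unlimited computation and memory.

The results also quantify the difference between deciding immediately and caching candidates for a final decision. For randomized algorithms there is asymptotically none. For deterministic algorithms, immediate decisions raise the loss per element from about $\ln L$ to $\Theta(\sqrt L)$.

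The randomized guarantee exceeds $0.3178$ for $L\ge4$ and $1/2$ for $L\ge6$. For $L\ge9$ it exceeds the guarantee $1-1/e$ of the offline greedy algorithm [Nemhauser *et al.*, 1978]. We do not improve the known ratio for small $L$, which includes the parameter settings in the experiments of Yang and Zheng. There it can be preserved up to any fixed $\varepsilon$ (Corollary 2). The constant in Theorem 1 is large, and our implementation of a randomized replacement takes time exponential in $k$.

## 2 Related Work

For general monotone submodular functions, the ratio $1/4$ [Chakrabarti and Kale, 2015; Buchbinder *et al.*, 2015] was improved by Chan *et al.* [2018], who test each arrival against all elements ever accepted. Yang and Zheng [2024] showed that this auxiliary set is unnecessary. Streaming algorithms, which may cache candidates, achieve $1/2-\varepsilon$ [Badanidiyuru *et al.*, 2014], and this is optimal with small memory [Feldman *et al.*, 2020]. The ratio $1-1/e$ is attainable online when the order is random [Abdi *et al.*, 2026]. We know of no published improvement on the general online bound for the log-determinant objective in arbitrary order.

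A separate literature approximates the determinant itself. Offline, the factor $e^k$ is achievable [Nikolov, 2015]. Composable coresets give $k^{O(k)}$ [Indyk *et al.*, 2020; Anari and Vuong, 2022; Gollapudi *et al.*, 2023], as does the online algorithm of Bhaskara *et al.* [2020], which is the closest to our setting. Woodruff and Yasuda [2022] give streaming algorithms with factors of the form $(k\log n)^{O(k)}$. These methods keep more than $k$ candidates. In terms of $f$, their loss bounds are at least of order $k\ln k$, which gives no competitive ratio when $L$ is fixed and $k$ is large.

We borrow several ideas.

- Measuring progress by a surrogate of $f$ is familiar from non-oblivious local search [Filmus and Ward, 2014]. Our reference set is a bounded version of the auxiliary set of Chan *et al.*
- Our eviction rule is inspired by reverse iterative volume sampling [Dereziński and Warmuth, 2018].
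- The weights of ONLINERESERVOIR adapt the online leverage-score rule and its log-determinant accounting [Cohen *et al.*, 2020; Woodruff and Yasuda, 2022]. The factor $e^k$ arises as in [Nikolov, 2015].
- The coupling we use goes back to Feder and Mihail [1992].
- Theorem 3 builds on the ill-conditioning of random triangular matrices [Viswanath and Trefethen, 1998]. Theorem 4 iterates the device of hiding a useful vector among random ones [Indyk *et al.*, 2020].

## 3 Preliminaries

We identify elements with vectors whose inner products form $M$. With $C(X)=\sum_{u\in X}uu^\top$,

$$e^{f(X)}=\det(I+C(X))=\sum_{T\subseteq X}\det M_T .\tag{1}$$

The function $f$ is monotone and submodular, and $f(\varnothing)=0$.

**Definition 1.** *Let $\mathrm{opt}(X)=\max\{f(T):T\subseteq X,\ |T|\le k\}$ and $\mathrm{OPT}_t=\mathrm{opt}(\{v_1,\dots,v_t\})$. Let $L_t=\mathrm{OPT}_t/k$. The loss at timestamp $t$ is $\mathrm{OPT}_t-f(S_t)$.*

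For randomized algorithms the stream is fixed in advance. Postponing a discard never hurts, by monotonicity. We may therefore assume that every online algorithm keeps the first $k$ elements and afterwards discards exactly one element of $S_{t-1}+v_t$.

**Definition 2.** *Fix $1\le r\le k$. For $x\in\mathbb R_{\ge0}^V$ with at least $r$ positive entries, write $x^T=\prod_{u\in T}x_u$ and let*

$$Z(x)=\sum_{|T|=r}e^{f(T)}x^T,\qquad \mu_x(T)=\frac{e^{f(T)}x^T}{Z(x)},\qquad \sigma_u(x)=\frac{\partial\ln Z(x)}{\partial x_u}.$$

*Given positive weights $w$ and a set $X$ with $|X|\ge r$, let $x$ equal $w$ on $X$ and $0$ elsewhere. We write $g_w(X)=\ln Z(x)$ and $q_X(u)=\Pr_{T\sim\mu_x}[u\notin T]$. For unit weights we write $g(X)$.*

The value $Z(x)$ is the $r$-th elementary symmetric polynomial of the eigenvalues of $\mathrm{diag}(x)(I+M)$, so it is computable in polynomial time. The measure $\mu_x$ is a determinantal point process conditioned on its size. It is therefore strongly Rayleigh [Borcea *et al.*, 2009] and has the stochastic covering property [Pemantle and Peres, 2014, Proposition 2.2]. We use that property in the following form.

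**Fact 1.** *Suppose that $x_v>0$ and that $x$ has at least $r$ other positive entries. There is a coupling of $T\sim\mu_x(\cdot\mid v\notin T)$ and $T'\sim\mu_x(\cdot\mid v\in T')$ with $T'-v\subseteq T$.*

**Lemma 1.** *Each $\sigma_u(x)$ is non-increasing in every coordinate of $x$. Consequently, on sets of size at least $r$, the function $g_w$ is monotone and submodular, and $q_X(u)\le q_{X'}(u)$ whenever $u\in X\subseteq X'$.*

*Proof.* The polynomial $Z$ is affine in $x_u$ with non-negative coefficients, so $\sigma_u$ is non-increasing in $x_u$. Now let $v\ne u$. The case $|V|=r$ is trivial, and by continuity we may assume $x>0$. Then $x_u\sigma_u=\Pr[u\in T]$ is a mixture of $\Pr[u\in T\mid v\in T]$ and $\Pr[u\in T\mid v\notin T]$, neither of which depends on $x_v$. Raising $x_v$ shifts weight to the first, which is at most the second by Fact 1. The consequences follow from $g_w(X+v)-g_w(X)=\ln(1+w_v\sigma_v)$ and $q_X(u)=1-w_u\sigma_u$. □

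The next lemma lets an algorithm restart from its current solution at a small additive cost.

**Lemma 2.** *If $S\subseteq X$ and $|S|=k$, then for every set $Y$,*

$$\mathrm{opt}(X\cup Y)\le \mathrm{opt}(S\cup Y)+\big(\mathrm{opt}(X)-f(S)\big)+3k .$$

*Proof.* Take $r=k$. Then $g(S)=f(S)$, and $\mathrm{opt}(B)\le g(B)\le\mathrm{opt}(B)+k\ln4$ whenever $k\le|B|\le2k$. Let $O$ be an optimal $k$-subset of $X\cup Y$. By Lemma 1,

$$f(O)\le g(S\cup O)\le g\big(S\cup(O\setminus X)\big)+g\big(S\cup(O\cap X)\big)-g(S).$$

The claim follows because $2\ln4<3$. □

## 4 The ONLINECREDIT and ONLINERESERVOIR Algorithms

**Replacement condition.** ONLINECREDIT works in epochs. Each has an integer parameter $\theta$ of order $\sqrt L$ and uses $r=k-\lfloor k/\theta\rfloor$. The algorithm stores a reference set $A\supseteq S$ and accepts $v$ if

$$g(A+v)-g(A)\ge\theta .$$

Elements of $A\setminus S$ are used only for measurement and never return to the solution.

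Evicting $u$ from a set $S$ of size $k+1$ lowers $g_w(S)$ by $\ln(1/q_S(u))$. The numbers $q_S(u)$ sum to $k+1-r$, so some eviction costs at most $\ln\theta$, however large $f$ is.

**Credits.** The optimal rate needs evictions of constant amortized cost. We track the deficit $\Delta=g_w(A)-g_w(S)$. If evicting $u$ would raise $\Delta$ too much, we double the weight of $u$ instead. This lowers $\Delta$, and the decrease is saved as a credit $c_u$ towards a later eviction of $u$.

**Algorithm 1: ONLINECREDIT**

```
 1  S ← the first k elements;  θ ← 8;  start an epoch.
    (Starting an epoch sets r ← k − ⌊k/θ⌋, A ← S,
     and w_u ← θ, c_u ← 0 for all u ∈ S.)
 2  foreach later element v do
 3      while f(S + v) > kθ² do  θ ← 2θ and start an epoch.
 4      if g(A + v) − g(A) ≥ θ then                       // accept
 5          add v to S and to A;  w_v ← θ;  c_v ← 0.
 6          while |S| > k do
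 7              u ← an element of S with the largest q_S(u).
 8              if q_A(u) ≤ exp(1 + c_u)·q_S(u) then
 9                  S ← S − u;  w_u ← 1.                  // evict
10              else                                      // promote
11                  c_u ← c_u + ln[(2 − q_S(u))/(2 − q_A(u))];  w_u ← 2w_u.
12          if |A| > 3k then                              // forget
13              delete from A the u ∈ A∖S with the largest g(A − u).
```

Here $q_S$ and $q_A$ use the current weights $w$, while $g$ always uses unit weights.

**The randomized algorithm.** ONLINERESERVOIR takes $r=k$ and gives each element a weight $x_v$ once, on arrival. The weights depend only on the stream. Randomness is used to keep the solution an exact sample from $\mu_x$.

**Algorithm 2: ONLINERESERVOIR, with parameter δ ≥ 0**

```
1  S ← the first k elements;  x ← the indicator vector of S.
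2  foreach later element v do
3      σ ← σ_v(x).
4      if σ > 1 + δ then
5          x_v ← 1 − 1/σ.
6          with probability x_v, replace S by T′, drawn from
           the coupling of Fact 1 conditioned on T = S.
```

## 5 Theoretical Analysis

### 5.1 Analysis of ONLINECREDIT

Fix an epoch. Let $E$ consist of its initial solution and the elements processed in it so far, and let $N$ be the number of acceptances in it so far. We first show that the weights stay small.

**Lemma 3.** *In Line 7, $q_A(u)\ge q_S(u)\ge1/\theta$. Each element is promoted fewer than $4\theta$ times in an epoch. Hence the loop in Line 6 terminates, and $\ln(2w_u)\le4\theta$ for every $u$.*

*Proof.* The $k+1$ numbers $q_S(u)$ sum to $\lfloor k/\theta\rfloor+1\ge(k+1)/\theta$. Together with Lemma 1, this proves the first claim.

If $u$ is promoted while it has credit $c$, then $q_A(u)>e^{1+c}q_S(u)$. Its credit therefore grows by

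$$\ln\frac{2-q_S(u)}{2-q_A(u)}\ge\frac{q_A(u)-q_S(u)}2\ge\frac{e^{1+c}-1}{2\theta}\ge y:=\frac{e^c}{2\theta}.$$

Since $q_A(u)\le1$, we have $e^{1+c}<\theta$. Thus $y\le1$ and $e^{-y}\le1-y/2$. Each promotion consequently lowers $e^{-c_u}$ by at least $e^{-c}y/2=1/(4\theta)$. This quantity starts at $1$ and stays positive, so there are fewer than $4\theta$ promotions. Finally, $\ln(2w_u)\le\ln(2\theta)+4\theta\ln2\le4\theta$ for $\theta\ge8$. □

**Lemma 4.** *After each arrival has been processed:*

*(a) $\Delta\le2N$;*

*(b) $g(A)\ge(\theta-1)N$;*

*(c) $g(A\cup O)\le g(A)+k\theta+N$ for every $O\subseteq E$ with $|O|\le k$.*

*Proof.* (a) Credits are non-negative, so it suffices to bound $\Phi=\Delta+\sum_{u\in S}c_u$, which starts at $0$.

- Adding $v$ to both $S$ and $A$ does not increase $\Phi$, by submodularity of $g_w$.
- Doubling $w_u$ multiplies $e^{g_w(X)}$ by $2-q_X(u)$ for $X\in\{S,A\}$, so a promotion leaves $\Phi$ unchanged.
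- An eviction multiplies $e^{g_w(S)}$ by $q_S(u)$. It multiplies $e^{g_w(A)}$ by $q_A(u)+(1-q_A(u))/w_u\le q_A(u)+1/\theta\le2q_A(u)$. By Line 8, $\Delta$ grows by at most $\ln2+1+c_u$, so $\Phi$ grows by at most $2$.
- Forgetting an element only lowers $g_w(A)$.

There is one eviction per acceptance, which proves (a).

(b) Initially $g(A)\ge0$, and Line 5 raises it by at least $\theta$. In Line 13, the set $A\setminus S$ has $2k+1$ elements. Their inclusion probabilities under unit weights on $A$ sum to at most $k$, so one of them is at most $1/2$. Forgetting therefore lowers $g(A)$ by at most $\ln2<1$.

(c) Let $O'$ be the part of $O$ revealed so far, and follow $g(A\cup O')-g(A)$, which starts at $0$. By submodularity, a rejected element of $O$ raises it by less than $\theta$, and an accepted element does not raise it. Forgetting does not raise the first term and lowers $g(A)$ by less than $1$. □

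**Lemma 5.** *Throughout an epoch, $\mathrm{opt}(E)-f(S)\le15.1\,k\theta$.*

*Proof.* If no element has been processed, the left side is $0$. Otherwise Line 3 guarantees $f(S)\le k\theta^2$. All weights are at least $1$, and $S$ has at most $2^k$ subsets. Lemmas 3 and 4(a) thus give

$$g(A)\le g_w(A)=g_w(S)+\Delta\le f(S)+4k\theta+2N .\tag{2}$$

With Lemma 4(b), this yields $(\theta-3)N\le k\theta(\theta+4)$. Since $\theta\ge8$, we get $N\le2.4\,k\theta$.

Let $O$ be an optimal $k$-subset of $E$. By submodularity of $f$, some $r$-subset of $O$ has value at least $(r/k)f(O)\ge(1-1/\theta)f(O)$. Lemma 4(c) and (2) now give

$$(1-1/\theta)f(O)\le g(A\cup O)\le f(S)+5k\theta+3N\le f(S)+12.2\,k\theta .$$

Hence $(1-1/\theta)(f(O)-f(S))\le f(S)/\theta+12.2\,k\theta\le13.2\,k\theta$. Dividing by $1-1/\theta\ge7/8$ finishes the proof. □

**Theorem 1.** *For every kernel, stream and timestamp $t$, ONLINECREDIT satisfies*

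$$f(S_t)\ge\mathrm{OPT}_t-91\,k\sqrt{L_t}.$$

*Proof.* The claim is trivial for $L_t<8$. Apply Lemma 2 at the end of each completed epoch, with $X=E$ and with $Y$ the set of all elements processed later, up to time $t$. The inequalities telescope. By Lemma 5, an epoch with parameter $\theta'$ contributes at most $15.1k\theta'+3k\le16k\theta'$ to the loss. The total is at most $32k\theta$, where $\theta$ is the current parameter.

If $\theta>8$, then at its last doubling $k\theta^2/4<f(S+v)\le2\,\mathrm{OPT}_t$. In either case $\theta\le\sqrt{8L_t}$, and $32\sqrt8<91$. □

**Corollary 1.** *ONLINECREDIT stores at most $3k+1$ elements and makes $O(k(1+\sqrt{L_t}))$ replacements up to time $t$. It evaluates $f$ and $g$ once per arrival. All its other work takes a total number of arithmetic operations polynomial in $k$ and $L_t$.*

This follows by summing the bound $N\le2.4k\theta$ and the promotion bound of Lemma 3 over the epochs.

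**Corollary 2.** *Fix $\varepsilon>0$ and a deterministic $\rho$-competitive online algorithm, such as ONLINEADAPTIVE. There is a deterministic online algorithm that is $(\rho-\varepsilon)$-competitive for every kernel and has loss at most $91k\sqrt{L_t}+O(k/(\rho\varepsilon^2))$.*

*Proof.* Run the given algorithm until the first arrival $v$ after time $k$ with $f(S+v)>k\Lambda$. Then start ONLINECREDIT from the current solution $S^0$, beginning with $v$.

At a later time, let $U$ be the optimum over $S^0$ and the subsequent arrivals. Then $U\ge\max\{f(S^0),k\Lambda/2\}$, and Theorem 1 gives $f(S_t)\ge U-91\sqrt{kU}$. The loss $\ell$ at the switch is at most $(1/\rho-1)f(S^0)$. It is also at most $k\Lambda/\rho$, as is every earlier loss. Lemma 2 gives $\mathrm{OPT}_t\le U+\ell+3k\le U/\rho+3k$. Both claims follow when $\Lambda$ is a large constant times $\varepsilon^{-2}$. □

### 5.2 Analysis of ONLINERESERVOIR

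**Theorem 2.** *Let $B_t=\mathrm{OPT}_t-k\big(1+\delta+\ln(1+L_t)\big)$. For every kernel, stream and timestamp $t$, ONLINERESERVOIR satisfies*

$$\mathbb E f(S_t)\ge B_t\qquad\text{and}\qquad\Pr[f(S_t)\le B_t-\lambda]\le e^{-\lambda}\quad(\lambda\ge0).$$

*For $0<\delta\le1$, it stores $O(k(1+L_t)/\delta)$ elements.*

*Proof.* We may assume $t\ge k$. Line 5 multiplies $Z$ by $1+x_v\sigma=\sigma$. Afterwards $\sigma_v(x)=1$, so $v$ has inclusion probability $x_v$ under $\mu_x$. The previous measure is the new one conditioned on excluding $v$. By induction, $S_t\sim\mu_x$. Fact 1 ensures that $S_t\subseteq S_{t-1}+v_t$.

Let $y=\ln Z(x)$. Every revealed element $u$ satisfies $\sigma_u(x)\le1+\delta$. Indeed, this holds at initialization and just after $u$ is processed, and Lemma 1 preserves it. Let $O$ be an optimal $k$-set. Raising its coordinates by $z$, one at a time, and using Lemma 1 again gives

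$$e^{f(O)}z^k\le Z(x+z\mathbf 1_O)\le Z(x)\big(1+(1+\delta)z\big)^k .$$

Letting $z\to\infty$ shows that $\mathrm{OPT}_t\le y+k\delta$.

Initially $y\ge0$, and each execution of Line 5 raises $y$ by $\ln\sigma\ge x_v$. Hence $\|x\|_1\le k+y$, and

$$\mathbb E\,e^{-f(S_t)}=e^{-y}\sum_{|T|=k}x^T\le e^{-y}\frac{(k+y)^k}{k!}\le e^{-\varphi(y)},\qquad\varphi(y):=y-k-k\ln\Big(1+\frac yk\Big).$$

The function $\varphi$ is non-decreasing and $1$-Lipschitz on $[0,\infty)$. Therefore $\varphi(y)\ge\varphi(\mathrm{OPT}_t)-k\delta=B_t$. Jensen's and Markov's inequalities give the two bounds.

Finally, $\varphi(y)\le\mathbb Ef(S_t)\le\mathrm{OPT}_t$ implies $y=O(k(1+L_t))$. Only the support of $x$ is stored, and it has at most $k+y/\ln(1+\delta)$ elements. □

The coupling in Line 6 can be computed by a maximum flow between subsets of the stored elements. Since $x$ is deterministic, returning the best $k$ stored elements at the end gives a deterministic *streaming* algorithm with value at least $B_t$.

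## 6 Lower Bounds

### 6.1 Deterministic Algorithms

**Theorem 3.** *For every sufficiently large $L$, every $k\ge k_0(L)$ and every deterministic online algorithm, there is a stream with $kL/6\le\mathrm{OPT}\le kL$ on which the loss is at least $k\sqrt L/500$.*

The adversary repeatedly makes the algorithm exchange orthogonal vectors for the rows of a nearly triangular matrix. Each time, the solution becomes very weak on a small subspace, and the adversary never offers that subspace again.

Set

$$\theta=\Big\lfloor\sqrt{L/5000}\Big\rfloor,\quad P=1000\theta,\quad b=\Big\lfloor\frac k{4000\theta}\Big\rfloor,\quad\tau=\Big\lfloor\frac k8\Big\rfloor,\quad\omega_i=e^{1000\theta^2+4\theta(i-1)} .$$

Throughout, $\theta$ is large and $k$ is large in terms of $\theta$. All vectors will lie in $\mathbb R^k$ and have squared norm at most $2e^\theta\omega_P\le e^L-1$. The first $k$ will be orthogonal with squared norm $\omega_1$. Thus $kL/6\le\mathrm{OPT}_t\le kL$ for $t\ge k$.

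If the loss ever exceeds $k\theta/7\ge k\sqrt L/500$, we stop the stream and are done. We assume that it never does and derive a contradiction.

For a subspace $F$, let $\det_F$ denote the determinant of the compression of a matrix to $F$. The *energy* $e_F$ is the sum of the squared lengths of the projections onto $F$ of the held vectors.

**Lemma 6.** *At any time $t\ge k$, let $F$ have dimension $p\ge1$, and let $O$ be a set of at most $4k$ revealed vectors. Then*

$$\det\nolimits_FC(O)\le e^{k\theta/6}\det\nolimits_F(I+C(S)),\qquad\det\nolimits_F(I+C(S))\le(1+e_F/p)^p.\tag{3}$$

*Moreover, a subspace of dimension $D$ contains at most $D+b$ held vectors.*

*Proof.* In $\mathbb R^k$, only sets of size at most $k$ contribute to (1). Hence $f(S\cup O)\le\mathrm{OPT}_t+5k\ln2\le f(S)+k\theta/6$. Schur complements are monotone in the positive semidefinite order, so

$$e^{f(S\cup O)-f(S)}\ge\frac{\det_F(I+C(S\cup O))}{\det_F(I+C(S))}\ge\frac{\det_FC(O)}{\det_F(I+C(S))}.$$

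This proves the first inequality. The second is the AM–GM inequality.

Now take $F=\mathrm{span}(S)^\perp$, and let $O$ be the first $k$ vectors. Then $\omega_1^p\le e^{k\theta/6}$, so $p\le k/(6000\theta)\le b$. The $k$ held vectors therefore have rank at least $k-b$, which implies the last claim. □

The adversary prepares a pool of vectors in advance.

**Lemma 7.** *There are $\tau$ groups of $4k$ vectors in $\mathbb R^k$ with the following properties.*

*(a) Every vector has squared norm at most $2k$, and every group $X$ has $C(X)\succeq(k/4)I$.*

*(b) Take $h\in[k/20,k]$ distinct pool vectors and coordinate sets $J_1\subseteq\dots\subseteq J_h$. Set the $l$-th vector to zero outside $J_l$, and let $G$ be the resulting Gram determinant. Write $\nu_l=|J_l|-l+1$. If all $\nu_l\le4b$, then $G\le(8b)^h$. If all $\nu_l\ge128b$, then $G\ge(64b)^h$.*

*Proof.* Draw independent standard Gaussian vectors. The smallest singular value of a $4k\times k$ Gaussian matrix is below $\sqrt k/2$ with probability at most $e^{-k/8}$ [Davidson and Szarek, 2001, Theorem II.13]. Also, $\Pr[\chi^2_\nu\ge2\nu]\le(2/e)^{\nu/2}$. So (a) holds with probability $1-o(1)$.

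Fix one choice in (b). If some $\nu_l\le0$, then $G=0$. Otherwise the first $l-1$ vectors span an $(l-1)$-dimensional subspace of $\mathbb R^{J_l}$ almost surely. Gram–Schmidt orthogonalization then shows that $G$ is a product of independent $\chi^2_{\nu_l}$ variables.

In the first case, $G>(8b)^h$ forces their sum to exceed $8bh$, which has probability at most $(2/e)^{2bh}$. In the second case, $\mathbb E(\chi^2_{\nu_l})^{-b}=\prod_{j=1}^b(\nu_l-2j)^{-1}\le(126b)^{-b}$. Markov's inequality gives $\Pr[G<(64b)^h]\le(64/126)^{bh}$. Both bounds are $e^{-\Omega(k^2/\theta)}$, while there are only $e^{O(k\ln k)}$ choices. □

*Proof of Theorem 3.* There are $P$ rounds. Round $i$ reveals vectors in a subspace $H_i$ and ends by choosing a $b$-dimensional subspace $F_i\subseteq H_i$. We set $H_1=\mathbb R^k$ and $H_{i+1}=H_i\cap F_i^\perp$, so $\dim H_i\ge3k/4$. Vectors of round $i$ have squared norm at most $2e^\theta\omega_i$. Those of earlier rounds, which we call *old*, thus have squared norm at most $e^{-2\theta}\omega_i$.

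*Step 1: an orthogonal basis.* Reveal an orthogonal basis of $H_i$ with squared norms $\omega_i$. Suppose that afterwards $p\ge k/4$ of these vectors are not held. Let $O$ consist of them, and let $F$ be their span. Only old vectors contribute to $e_F$, so $1+e_F/p\le5e^{-2\theta}\omega_i$. Then (3) gives $(e^{2\theta}/5)^{k/4}\le e^{k\theta/6}$, which is false.

Hence the index set $I_1$ of held basis vectors has $|I_1|\ge k/2$. For the rest of the round we use coordinates in the normalized basis.

*Step 2: probes.* Run stages $j=1,\dots,\tau$. In stage $j$, let $I_j$ index the basis vectors still held. Take the vectors of pool group $j$, set them to zero outside $I_j$, and scale them by $\sqrt{e^\theta\omega_i/k}$. Reveal these *probes* one by one, and end the stage as soon as a basis vector is discarded. Thus $|I_{j+1}|=|I_j|-1$.

We claim that every stage ends. Suppose all $4k$ probes of stage $j$ have been revealed and $I_j$ is still held. The held probes of this round and the held basis vectors lie in $\mathbb R^{I_1}$. By Lemma 6, at most $j-1+b$ probes are held. The subspace $F$ of $\mathbb R^{I_j}$ orthogonal to them has dimension $p\ge k/2-2\tau-b\ge k/5$.

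All other held vectors have squared norm at most $\omega_i$, so $1+e_F/p\le6\omega_i$. The probes $O$ of stage $j$ satisfy $\det_FC(O)\ge(e^\theta\omega_i/4)^p$ by Lemma 7(a). Now (3) gives $(e^\theta/24)^{k/5}\le e^{k\theta/6}$, which is false.

*Step 3: a weak subspace.* Let $J=I_1\setminus I_{\tau+1}$, and let $N$ be the number of this round's probes held after stage $\tau$. At most $k-|I_1|$ old vectors and exactly $|I_1|-\tau$ basis vectors are held, so $N\ge\tau$. Lemma 6 gives $N\le\tau+b$.

A probe of stage $j$ has *width* $|J\cap I_j|=\tau-j+1$. Order the held probes by their widths $d_1\le\dots\le d_N$. We apply Lemma 6 twice more.

- The held probes of width at most $d$ lie in $\mathbb R^{I_{\tau-d+1}}$, together with the basis vectors of $I_{\tau+1}$. So there are at most $d+b$ of them, and $l\le d_l+b$.
- The held probes of width at least $d$ were all held at the end of stage $j=\tau-d+1$. They lie in $\mathbb R^{I_1}$, together with the basis vectors of $I_{j+1}$. So there are at most $j+b$ of them, and $N-l+1\le\tau-d_l+1+b$.

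Since $N\ge\tau$, we conclude that $|d_l-l|\le b$ for all $l$.

Let $Y$ be the $N\times\tau$ matrix whose rows are the unscaled held probes restricted to $J$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $YY^\top$. The product of the $h$ largest eigenvalues is at most the sum of the principal minors of order $h$, and at least any one of them. After deleting any $2b$ rows, all $\nu_l\le3b+1\le4b$. After deleting the first $129b$ rows, all $\nu_l\ge128b$. Lemma 7(b) therefore gives

$$\prod_{l\le N-2b}\lambda_l\le2^N(8b)^{N-2b},\qquad\prod_{l\le N-129b}\lambda_l\ge(64b)^{N-129b}.$$

Dividing, we obtain $\lambda_{N-2b}^{127b}\le(8b)^{127b}\,2^{387b-2N}$. Since $N\ge500\theta b$, it follows that

$$\lambda_{N-2b}\le8b\cdot8^{-\theta}\le ke^{-2\theta}.$$

As $N-2b\le\tau-b$, the matrix $Y^\top Y$ has at least $b$ eigenvalues that are at most $ke^{-2\theta}$. Let $F_i\subseteq\mathbb R^J$ be spanned by $b$ corresponding orthonormal eigenvectors.

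The held probes contribute at most $be^{-\theta}\omega_i$ to $e_{F_i}$. The held basis vectors contribute nothing. The old vectors contribute at most $ke^{-2\theta}\omega_i\le be^{-\theta}\omega_i$. All later vectors are orthogonal to $F_i$, so $e_{F_i}\le2be^{-\theta}\omega_i$ from now on.

*Step 4: adding up the rounds.* After the last round, let $F$ be the orthogonal sum of the $F_i$. Its dimension is $Pb\ge k/5$. By Fischer's inequality and (3),

$$\det\nolimits_F(I+C(S))\le\prod_{i=1}^P(3e^{-\theta}\omega_i)^b .$$

By the Cauchy–Binet formula, some set $O_i$ of $b$ basis vectors of round $i$ satisfies

$$\det\nolimits_{F_i}C(O_i)\ge\omega_i^b\Big/\binom kb\ge\Big(\frac{b\,\omega_i}{ek}\Big)^b.$$

Let $O=\bigcup_iO_i$. Each $O_i$ is orthogonal to $F_1,\dots,F_{i-1}$, so the projections of $O$ onto $F$ form a square block-triangular matrix. Hence $\det_FC(O)=\prod_i\det_{F_i}C(O_i)$. Now (3) gives

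$$\frac k5\Big(\theta-\ln\frac{3ek}b\Big)\le\frac{k\theta}6 .$$

Since $k/b=O(\theta)$, this is false for large $\theta$. □

### 6.2 Randomized Algorithms

**Theorem 4.** *For every sufficiently large $L$, every $k\ge k_0(L)$ and every randomized online algorithm, there is a stream with $k(L-2)\le\mathrm{OPT}\le kL$ on which the expected loss is at least*

$$k\Big(1+\ln L-O\Big(\frac{\ln L}L\Big)\Big).$$

*The same holds if the algorithm may hold $m$ elements and choose $k$ of them at the end, where $m$ is any fixed polynomial in $k$ (on which $k_0$ may depend).*

*Proof.* Define $a$ by $a+2\ln a+2=L$. Let $W=ea^2$ and $\omega_d=W(k/d)^a$, and put $Q=\sum_{d=1}^k\ln\omega_d$. Below, $o(\cdot)$ refers to $k\to\infty$ with $L$ fixed. By Stirling's formula, $k(L-1)-o(k)\le Q\le k(L-1)$.

*The stream.* Let $U_k=\mathbb R^k$, and run phases $d=k,k-1,\dots,1$. Phase $d$ reveals $mk^2$ independent uniformly random vectors of squared norm $\omega_d$ in $U_d$. One of them, $o_d$, is then chosen uniformly at random and called *special*. We set $U_{d-1}=U_d\cap o_d^\perp$.

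The special vectors are orthogonal, so $\mathrm{OPT}\ge Q$. The algorithm holds $o_d$ at the end of phase $d$ with probability at most $1/k^2$. It therefore outputs no special vector with probability at least $1-1/k$.

*The optimum.* Order any set $T=\{u_1,\dots,u_i\}$ so that its phase indices satisfy $d_1\le\dots\le d_i$. Then $u_1,\dots,u_j\in U_{d_j}$, so $\det M_T=0$ unless $d_j\ge j$ for all $j$. Hadamard's inequality thus gives $\det M_T\le\prod_{j\le i}\omega_j$. Since every $\omega_j\ge W$, equation (1) yields

$$\mathrm{OPT}\le Q+k\ln(1+1/W)\le kL.$$

*Sets without special vectors.* Condition on the special vectors and their positions. The remaining vectors are independent and uniform on their spheres. Fix a set $T$ of them with $d_j\ge j$ for all $j$. Gram–Schmidt orthogonalization gives $\det M_T=\prod_j\omega_{d_j}\beta_j$, where $\beta_1=1$ and the other $\beta_j$ are independent $\mathrm{Beta}\big(\frac{d_j-j+1}2,\frac{j-1}2\big)$ variables.

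Let $h=\lceil\sqrt k\rceil$. For $j>2h$, put $z=(j-2h)/d_j\in(0,1)$. Then

$$\mathbb E\beta_j^h=\prod_{l=0}^{h-1}\frac{d_j-j+1+2l}{d_j+2l}\le(1-z)^h,\qquad\omega_{d_j}(1-z)=\omega_{j-2h}\,z^a(1-z)\le\frac{\omega_{j-2h}}{ea}.$$

The last step uses $z^a(1-z)\le z^a\ln(1/z)\le1/(ea)$.

Set $\gamma_j=\omega_{j-2h}/(ea)$ for $j>2h$, and $\gamma_j=\omega_1$ otherwise. We have shown that $\mathbb E(\det M_T)^h\le\prod_{j\le|T|}\gamma_j^h$. There are at most $(mk^3+1)^k$ sets $T$ of size at most $k$. Define $\Gamma$ by $\Gamma^h=k(mk^3+1)^k$, so that $\ln\Gamma=o(k)$. By Markov's inequality and a union bound, with probability at least $1-1/k$ every such $T$ without special vectors satisfies

$$\det M_T\le\Gamma\prod_{j\le|T|}\gamma_j.$$

Every $\gamma_j$ is at least $a$. On this event, (1) shows that each set $S$ of at most $k$ non-special vectors has

$$f(S)\le\ln\Gamma+k\ln(1+1/a)+\sum_{j=1}^k\ln\gamma_j\le Q-k\ln(ea)+k/a+o(k).$$

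The loss is never negative, so its expectation is at least $k(1+\ln a-1/a)-o(k)$. Some fixed stream attains this average. Finally, $\ln a=\ln L-O(\ln L/L)$. □

**Remark.** Up to $o(k)$ terms, both lower bounds hold for the Gaussian kernel used in prototype selection, with parameters depending on $k$ and $L$. For fixed $L$, all squared norms above are at most some $R=k^{O(1)}$. Take $\kappa=2k^2R^2$. Then $\kappa\exp(-\|u-v\|^2/2\kappa)$ is within $1/k^2$ of $\langle u,v\rangle+\kappa-\|u\|^2/2-\|v\|^2/2$. On $k$ elements, the two kernel matrices thus differ by a matrix of rank at most two plus a matrix of norm at most $1/k$. By Weyl's inequalities, the two objectives differ by at most $1+2\ln(1+k\kappa)=o(k)$.

## 7 Conclusion

For the log-determinant objective, online selection with replacement loses a vanishing fraction of the optimum as the information per element grows. The optimal fraction is $\Theta(1/\sqrt L)$ for deterministic algorithms, and it is attained in polynomial time with $O(k)$ stored elements. For randomized algorithms it is $(1+\ln L+o(1))/L$, and caching candidates does not improve it. We have not determined the optimal ratio for small $L$. In particular, we leave open whether some online algorithm beats $1/2$ on every kernel.
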